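\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\La}{\mathbf{L}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dl}{\boldsymbol{\delta}}
\newcommand{\T}{^{\rm T}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Iv}{\mathcal{I}}
\newcommand{\Tn}{T_{\rm nlc}}
\newcommand{\Tl}{T_{\rm lin}}
\DeclareMathOperator{\tr}{tr}

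\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{The Worst-Case Price of Curved Transmit Functions in Distributed Average Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Average consensus with bounded non-linear transmissions is known to lose only a constant factor against linear consensus when the network is fixed and time tends to infinity. It is shown that this comparison cannot be made uniform in the number of sensors $N$, and the exact order of the loss is found. The measurements are i.i.d.\ and bounded, the transmit function is smooth, bounded, increasing and has non-zero curvature on their range, and the target accuracy is of order $N^{-1/2}$ per node. Both algorithms use their best constant step size in a common stable range, and the non-linear one is allowed a constant factor more error. The largest ratio of their running times over all connected graphs is then $\Theta(\sqrt{N}/\ln N)$ on noiseless links and $\Theta(N/\ln^2 N)$ on Gaussian links of fixed noise variance. The second lower bound holds for every deterministic positive step size sequence. The upper bounds follow from an inequality valid on every graph: without channel noise, the non-linear error is at most a constant times the error of the time-averaged linear iterates.
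\end{abstract}

\section{Introduction}\label{sec:intro}
In a wireless sensor network with no fusion center, a parameter can be estimated by letting the sensors average their measurements through repeated exchanges with their neighbours. The standard algorithms for this task are linear \cite{XB04,KM09,Survey}. They require every sensor to transmit a multiple of its state, whereas a practical amplifier has limited peak power and a curved characteristic.

Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias \cite{DTBS13} therefore proposed the non-linear consensus (NLC) algorithm, in which a sensor with state $x$ transmits $h(x)$ for a bounded increasing function $h$. In their analysis the cost of the non-linearity is a constant factor in the asymptotic covariance, determined by the slope of $h$ at the limit. Their noiseless simulations suggest that tuning the step size removes the cost altogether. These findings concern a fixed network. A sensor network has little reason to continue once its consensus error is comparable to the statistical error of the sample mean, which is of order $N^{-1/2}$. A large network may reach this accuracy long before the asymptotic regime begins.

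In this paper, we determine how far the comparison in \cite{DTBS13} extends to the time needed for this accuracy. We assume bounded i.i.d.\ measurements and a smooth $h$. For the lower bounds, $h$ is bounded and $h''$ does not vanish on the range of the measurements. We prove three results.
\begin{itemize}
\item Without channel noise, there are bounded-degree networks on which linear consensus needs $O(\ln N)$ iterations and the NLC algorithm needs $\Omega(\sqrt N)$. This holds for all step size sequences bounded by a fixed multiple of the linear stability limit.
\item With Gaussian channel noise, there are networks on which linear consensus needs $O(N\ln^2N)$ iterations and the NLC algorithm needs $\Omega(N^2)$, for all deterministic positive step sizes.
\item No network is worse. Compared with the linear algorithm with a constant step size in a stable range, and with a constant factor of slack in the error, the NLC algorithm never loses more than $O(\sqrt N/\ln N)$ without channel noise or $O(N/\ln^2N)$ with it.
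\end{itemize}
The loss is caused by the curvature of $h$, which does not appear in the asymptotic covariance. A curved function rectifies the sensing noise. Two clusters with the same mean but different spreads transmit different average signals, so the algorithm moves their means apart. It must then undo this bias through the slowest mode of the graph.

Section \ref{sec:graph} collects the facts about graphs that we use. Section \ref{sec:model} gives the model and discusses earlier work. The upper and lower bounds are proved in Section \ref{sec:main} and applied to examples in Section \ref{sec:examples}. Section \ref{sec:concl} concludes.

\subsection*{Notations and Conventions}
Boldface letters stand for vectors and matrices, and $\one$ is the all-ones vector. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $l_2$, $l_1$ and $l_\infty$ norms, and $\preceq$ for the positive semi-definite order. Inequalities between vectors, the positive part $(\cdot)_+$, and boldface versions of scalar functions act entrywise. A stochastic matrix has non-negative entries and unit row sums. Constants in $O$, $\Omega$ and $\Theta$ never depend on the graph or its size.

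\section{Review of Network Graph Theory}\label{sec:graph}
Let $\G$ be a simple undirected graph on $N\ge2$ nodes with edge set $\mathbb{E}$, diagonal degree matrix $\D$, largest degree $d_{\max}$ and Laplacian $\La$. Then
\begin{equation}\label{eq:dirichlet}
\x\T\La\y=\sum_{\{i,j\}\in\mathbb{E}}(x_i-x_j)(y_i-y_j).
\end{equation}
The eigenvalues $0=\lambda_1\le\dots\le\lambda_N$ of $\La$ satisfy $d_{\max}\le\lambda_N\le\min\{2d_{\max},N\}$. By \eqref{eq:dirichlet}, adding edges increases $\La$ in the order $\preceq$, so no eigenvalue decreases. All non-zero eigenvalues of the complete graph on $\ell$ nodes equal $\ell$. The matrix $\exp(-t\La)$ is stochastic for $t\ge0$.

We also need expanders of all large sizes. Friedman's theorem \cite{Friedman}, \cite[Theorem 1]{Bordenave} implies that for every even $d\ge4$ and every sufficiently large $n$, there is a simple $d$-regular graph on $n$ nodes with
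\begin{equation}\label{eq:friedman}
\lambda_2\ge d-2\sqrt{d-1}-\tfrac12 .
\end{equation}
For $d=6$ the right side exceeds $1$.

\section{System Model and Previous Work}\label{sec:model}
\subsection{System Model}
Sensor $i$ measures $x_i(0)=\theta+\xi_i$, where $\theta$ is a real parameter and $\xi_i$ is sensing noise. The goal is to compute $\xbar=N^{-1}\sum_i x_i(0)$. The NLC algorithm of \cite{DTBS13} is
\begin{equation}\label{eq:nlc}
\X(t+1)=\X(t)-\alpha(t)\left[\La\h(\X(t))+\n(t)\right],
\end{equation}
where the $i^{\rm th}$ entry of $\n(t)$ is the sum of the noises on the links into node $i$. The step sizes $\alpha(t)>0$ are deterministic. They may depend on the graph, on $h$, on the noise distributions and even on $\theta$. We put
\[
\tau(t)=\sum_{j<t}\alpha(j),\qquad \Err(t)=\E\|\X(t)-\xbar\one\| .
\]
If the $\xi_i$ are independent with zero mean and variance $s^2$, then $\E\|\xbar\one-\theta\one\|^2=s^2$. Thus $\Err(t)=O(1)$ means that the consensus error is of the same order as the error of a fusion center.

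\subsection{Previous Work}
For $0<h'\le c$, the optimized asymptotic covariance found in \cite{DTBS13} exceeds that of the linear case $h(x)=cx$ by the factor $(c/h'(\theta_0))^2$, where $\theta_0$ is the limit. Later work treats receiver non-linearities and heavy-tailed noise, and also derives asymptotic covariances on a fixed network \cite{DTBS15,BJKV}. In the analysis of non-linear consensus steps for distributed optimization in \cite{KS23}, the non-linearity likewise changes only constants.

Without noise, \eqref{eq:nlc} is an instance of the resource allocation method studied in \cite{XB06}, which converges exponentially at a rate governed by $\lambda_2/\lambda_N$. Such bounds do not compare the two algorithms at statistical accuracy. For example, on two equal bounded-degree expanders joined by one edge, $\lambda_N/\lambda_2$ is at least of order $N$, while the linear algorithm needs only $O(\ln N)$ iterations. Berthier, Bach and Gaillard \cite{BBG} emphasized that for noisy data the speed of linear gossip depends on the whole spectrum, and we adopt their point of view. Known lower bounds, such as those of Olshevsky and Tsitsiklis \cite{OT} and of Xu and Raginsky \cite{XR}, apply to linear and non-linear algorithms alike and do not separate them.

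The noiseless recursion is a discrete form of the filtration equation $u_t=\Delta h(u)$. We borrow several classical ideas from its theory: $l_1$ contraction, energy estimates in a negative norm, the integrated (dual) equation, and truncation at a level \cite{Vazquez}. Lemma \ref{lem:energy} is a discrete stochastic relative of the duality estimate of Pierre and Schmitt \cite{PS}. The closest result in spirit to Theorem \ref{thm:cesaro} is due to Bonforte and Endal \cite{BE}, who transfer $L^1$--$L^\infty$ smoothing from linear to porous medium equations. To our knowledge, Theorem \ref{thm:cesaro} and both orders of the worst-case loss are new. Apart from the facts in Section \ref{sec:graph}, the proofs are self-contained.

\section{Convergence Time with Bounded Transmissions}\label{sec:main}
We first define the convergence times and prove two stability results. We then bound the loss from above on every graph, and finally construct graphs that attain the bounds.

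\subsection{Assumptions and Convergence Times}
\noindent\textbf{(A1) Graph:} $\G$ is connected.\\
\textbf{(A2) Transmit Function:} $h$ is twice continuously differentiable and $0<h'\le c$ on $\R$.\\
\textbf{(A3) Noise:} The $\xi_i$ are i.i.d.\ with zero mean, variance $s^2>0$ and $|\xi_i|\le b$. The channel noises are $\mathcal{N}(0,\sigma^2)$ with $\sigma\ge0$, independent across directed links and time, and independent of the $\xi_i$. Hence $\n(t)\sim\mathcal{N}(\mathbf{0},\sigma^2\D)$.\\
\textbf{(A4) Boundedness and Curvature:} $h$ is bounded, and $h''$ has no zero in $\Iv=[\theta-b,\theta+b]$.

Assumption \textbf{(A4)} is used only for the lower bounds. Every bounded $h$ that satisfies \textbf{(A2)} satisfies \textbf{(A4)} for some interval $\Iv$. The functions $\tanh(\omega x)$, $\tan^{-1}(\omega x)$ and $\omega x/\sqrt{1+\omega^2x^2}$ used in \cite{DTBS13} satisfy it whenever $0\notin\Iv$. We set
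\[
c_0=\min_{|x-\theta|\le3b}h'(x),\qquad K=\max_{|x-\theta|\le3b}|h''(x)|,\qquad \Gamma=1+\frac{Kb}{c_0},\qquad \Rm_\tau=(\I+c\tau\La)^{-1}.
\]

Let $\Tn(\G,B)$ be the smallest $t\ge1$ such that $\Err(t)\le B$ for some constant step size $\alpha\le1/(2c\lambda_N)$. Let $\Tl(\G,B)$ be the same quantity for $h(x)=cx$, which is the linear algorithm with constant edge weights \cite{XB04}. We study the ratio of these two times. The lower bounds will allow the NLC algorithm a much larger class of step sizes.

\subsection{Two Results on the Stability of the NLC Recursion}

\begin{lem}\label{lem:basic}
Let \textbf{(A2)} hold, let $\alpha\le1/(c\lambda_N)$, and put $F(\x)=\x-\alpha\La\h(\x)$. Then the entries of $F(\x)$ lie between the smallest and the largest entry of $\x$. Moreover, for all $\mu\in\R$ and $\x'\in\R^N$,
\[
\|F(\x)-\mu\one\|\le\|\x-\mu\one\|,\qquad \|F(\x)-F(\x')\|_1\le\|\x-\x'\|_1 .
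\]
\end{lem}
\begin{IEEEproof}
Write $h(x_i)-h(x_j)=c_{ij}(x_i-x_j)$ with $c_{ij}=c_{ji}\in[0,c]$. Since $\alpha cd_{\max}\le1$, the vector $F(\x)$ is the product of a symmetric stochastic matrix and $\x$. This gives the first two claims. Similarly, $F(\x)-F(\x')=(\I-\alpha\La\mathbf{C})(\x-\x')$ with $\mathbf{C}$ diagonal and entries in $[0,c]$. The matrix $\I-\alpha\La\mathbf{C}$ has non-negative entries and unit column sums, which gives the last claim.
\end{IEEEproof}

The next lemma controls the effect of both a change of initial state and channel noise. It needs no lower bound on $h'$.

\begin{lem}\label{lem:energy}
Let \textbf{(A2)} hold and let $\tau>0$. Suppose that $\alpha(j)\le1/(c\lambda_N)$ for $j<t$ and that $\tau(t)\le\tau$. Let $\X'$ follow \eqref{eq:nlc} without noise. Let $\X$ follow \eqref{eq:nlc} with any independent zero-mean square-integrable noise vectors that are independent of $(\X(0),\X'(0))$. Put $\dl=\X-\X'$, $V=\dl\T\Rm_\tau\dl$ and $\varphi=\dl\T[\h(\X)-\h(\X')]\ge0$. Then
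\begin{equation}\label{eq:energy}
\E V(t)+\frac{1}{2c\tau}\sum_{j<t}\alpha(j)\E\varphi(j)\le e^2\Big(\E V(0)+\sum_{j<t}\alpha^2(j)\,\E\big[\n(j)\T\Rm_\tau\n(j)\big]\Big).
\end{equation}
\end{lem}
\begin{IEEEproof}
Consider one step, and let $\g=\h(\X)-\h(\X')$, so that $\|\g\|^2\le c\varphi$. We have $\Rm_\tau\La=(\I-\Rm_\tau)/(c\tau)$ and $\La\Rm_\tau\La\preceq\lambda_N\I/(c\tau)$. Since $\Rm_\tau\preceq\I$,
\[
2\dl\T\Rm_\tau\g\le2\sqrt{cV\varphi}\le2cV+\varphi/2 .
\]
Therefore
\begin{align*}
(\dl-\alpha\La\g)\T\Rm_\tau(\dl-\alpha\La\g)
&\le V+\frac{\alpha}{c\tau}\left(-2\varphi+2\dl\T\Rm_\tau\g+\alpha\lambda_N\|\g\|^2\right)\\
&\le\Big(1+\frac{2\alpha}{\tau}\Big)V-\frac{\alpha}{2c\tau}\varphi .
\end{align*}
The noise adds $\alpha^2\E[\n\T\Rm_\tau\n]$ to the expectation. Iterating and using $\prod_{j<t}(1+2\alpha(j)/\tau)\le e^2$ gives \eqref{eq:energy}.
\end{IEEEproof}

\subsection{Error of the NLC Algorithm on an Arbitrary Graph}
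The linear algorithm reduces an initial error of the form $\La\w$ to $O(\|\w\|/(\alpha t))$, whatever the graph. The main step towards the upper bounds is that the NLC algorithm does the same.

\begin{lem}\label{lem:smooth}
Let \textbf{(A2)} hold, let $\mu\in\Iv$, and let $\|\La\w\|_\infty\le2b$. The noiseless NLC algorithm with constant step size $\alpha\le1/(c\lambda_N)$ and $\X(0)=\mu\one+\La\w$ satisfies
\[
\|\X(t)-\mu\one\|\le\frac{2\sqrt\Gamma}{c_0\alpha t}\,\|\w\|,\qquad t\ge1 .
\]
\end{lem}
\begin{IEEEproof}
Assume $\w\ne\mathbf{0}$. Let $g(y)=h(\mu+y)-h(\mu)$ for $|y|\le2b$, and extend $g$ to $\R$ along its tangents at $\pm2b$. Then $c_0\le g'\le c$ and $|g(y)-g'(0)y|\le Ky^2/2$ on all of $\R$. Define
\[
\Phi(\f)=\f-\alpha\g(\La\f),\qquad Q(\f)=\f\T\La\f,\qquad \w_t=\Phi^t(\w).
\]
By Lemma \ref{lem:basic} the states stay within $2b$ of $\mu$, so induction gives $\X(t)=\mu\one+\La\w_t$. The Jacobian of $\Phi$ has non-negative entries because $\alpha cd_{\max}\le1$, so $\Phi$ preserves the entrywise order. Also $\Phi(\mathbf{0})=\mathbf{0}$ and $\Phi(\f+a\one)=\Phi(\f)+a\one$ for $a\in\R$.

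For any $\f$, with $\g=\g(\La\f)$, we have $\alpha\g\T\La\g\le\|\g\|^2/c\le\g\T\La\f$. Hence
\begin{equation}\label{eq:Qdrop}
Q(\Phi(\f))=Q(\f)-2\alpha\g\T\La\f+\alpha^2\g\T\La\g\le Q(\f)-\alpha c_0\|\La\f\|^2 .
\end{equation}
Since $\one\T\La\f=0$, the linear part of $g$ does not change the sum of the entries. Thus
\[
\one\T\Phi(\f)-\one\T\f\le\frac{\alpha K}{2}\|\La\f\|^2\le\frac{K}{2c_0}\left[Q(\f)-Q(\Phi(\f))\right],
\]
and summing along the orbit of $\f$ gives
\begin{equation}\label{eq:mass}
\one\T\Phi^t(\f)\le\one\T\f+\frac{K}{2c_0}Q(\f).
\end{equation}

We apply \eqref{eq:mass} to the truncations $\f=(\w-a\one)_+$ with $a\ge0$. On each edge, $(f_i-f_j)^2\le(f_i-f_j)(w_i-w_j)$. By \eqref{eq:dirichlet},
\[
Q(\f)\le\f\T\La\w\le2b\,\one\T\f .
\]
From $\w\le\f+a\one$ and $\f\ge\mathbf{0}$ we get $\w_t\le\Phi^t(\f)+a\one$ and $\Phi^t(\f)\ge\mathbf{0}$. Consequently
\[
\one\T(\w_t-a\one)_+\le\one\T\Phi^t(\f)\le\Gamma\,\one\T(\w-a\one)_+ .
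\]
Integrating over $a\in[0,\infty)$ yields $\|(\w_t)_+\|^2\le\Gamma\|\w_+\|^2$. The same argument applied to $-\w$ and the function $-g(-y)$ bounds the negative part. Therefore
\begin{equation}\label{eq:potential}
\|\w_t\|^2\le\Gamma\|\w\|^2\quad\text{for all }t .
\end{equation}

Let $Q_t=Q(\w_t)$ and $\gamma=\alpha c_0/(\Gamma\|\w\|^2)$. By \eqref{eq:potential} and the Cauchy--Schwarz inequality, $Q_t^2\le\Gamma\|\w\|^2\|\La\w_t\|^2$. Then \eqref{eq:Qdrop} gives $Q_{t+1}\le Q_t-\gamma Q_t^2$. Hence $1/Q_{t+1}\ge1/Q_t+\gamma$ as long as $Q_{t+1}>0$, and so $Q_t\le1/(\gamma t)$. Finally, $\|\La\w_j\|$ is non-increasing in $j$ by Lemma \ref{lem:basic}. Summing \eqref{eq:Qdrop} over $\lceil t/2\rceil\le j\le t$ gives
\[
\frac t2\,\alpha c_0\|\La\w_t\|^2\le Q_{\lceil t/2\rceil}\le\frac{2}{\gamma t},
\]
which is the claim.
\end{IEEEproof}

We can now compare the two algorithms for each initial state. Let $\Pm=\I-\alpha c\La$.

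\begin{thm}\label{thm:cesaro}
Let \textbf{(A2)} hold, let $\X(0)\in\Iv^N$, and let $\alpha\le1/(c\lambda_N)$ be constant. Let $\X(t)$ be the noiseless NLC iterates and $\Z(t)=\Pm^t\X(0)$ the linear ones. Then, on every graph and for all $t\ge1$,
\begin{equation}\label{eq:cesaro}
\|\X(t)-\xbar\one\|\le C_h\Big\|\frac1t\sum_{j<t}\Z(j)-\xbar\one\Big\|,\qquad C_h=\frac{10\,c\sqrt\Gamma}{c_0}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Put $\y=\X(0)-\xbar\one$, $\z=t^{-1}\sum_{j<t}\Pm^j\y$ and $\w=\alpha ct\z$. Then
\[
\La\w=\y-\Pm^t\y=\X(0)-\Z(t),
\]
so $\|\La\w\|_\infty\le2b$. Let $\X'$ be the noiseless NLC trajectory from $\xbar\one+\La\w$, and let $\dl=\X-\X'$. The eigenvalues of $\Pm$ lie in $[0,1]$, so $\|\dl(0)\|=\|\Pm^t\y\|\le\|\z\|$.

Both trajectories stay within $3b$ of $\theta$, so $\varphi\ge c_0\|\dl\|^2$. Lemma \ref{lem:energy}, used for $t+1$ steps with $\tau=\alpha(t+1)$, gives
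\[
\sum_{j\le t}\|\dl(j)\|^2\le2e^2\frac{c}{c_0}(t+1)\|\z\|^2 .
\]
There are at least $(t+1)/2$ integers $j$ in $[t/2,t]$. For one of them, $\|\dl(j)\|\le2e\sqrt{c/c_0}\,\|\z\|$. For this $j$, Lemma \ref{lem:smooth} gives $\|\X'(j)-\xbar\one\|\le4\sqrt\Gamma(c/c_0)\|\z\|$. Since $\|\X(t)-\xbar\one\|\le\|\X(j)-\xbar\one\|$ and $4+2e<10$, the theorem follows.
\end{IEEEproof}

Theorem \ref{thm:lower} will show that the time average in \eqref{eq:cesaro} cannot be replaced by $\Z(t)$. Under \textbf{(A1)} and \textbf{(A3)} with $\sigma=0$, expanding \eqref{eq:cesaro} in the eigenvectors of $\La$ gives
\begin{equation}\label{eq:spectral}
\E\|\X(t)-\xbar\one\|^2\le C_h^2s^2\sum_{i\ge2}\min\left\{1,(c\alpha t\lambda_i)^{-2}\right\}.
\end{equation}

\subsection{Upper Bounds on the Loss}
We first record the error of the linear algorithm $\Z$ under \textbf{(A3)}, with channel noise and a constant step size $\alpha\le1/(c\lambda_N)$:
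\begin{equation}\label{eq:linear}
\E\|\Z(T)-\xbar\one\|^2=s^2\sum_{i\ge2}(1-\alpha c\lambda_i)^{2T}+\sigma^2\alpha^2\tr\Big(\D\sum_{j<T}\Pm^{2j}\Big).
\end{equation}
The second term lies between $\nu/2$ and $2\nu$, where
\begin{equation}\label{eq:nu}
\nu=\sigma^2\alpha^2T\tr(\D\Rm_{\alpha T}).
\end{equation}
To see this, let $x\in(0,1]$ and $q=(1-x)^2$. Then $x\le1-q\le2x$ and $q^T\le1/(1+T(1-q))$, so
\[
\frac{T}{2(1+Tx)}\le\sum_{j<T}q^j\le\min\Big\{T,\frac1x\Big\}\le\frac{2T}{1+Tx}.
\]
The outer bounds also hold at $x=0$. Hence $\frac T2\Rm_{\alpha T}\preceq\sum_{j<T}\Pm^{2j}\preceq2T\Rm_{\alpha T}$.

We also need to pass from the mean of $Y=\|\Z(T)-\xbar\one\|$ to its mean square. The variable $Y^2$ is a quadratic form, with a positive semi-definite matrix $(M_{ij})$, in independent zero-mean unit-variance variables. Their fourth moments are at most $\kappa=\max\{3,b^2/s^2\}$. Since $M_{ij}^2\le M_{ii}M_{jj}$,
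\[
\E Y^4\le\kappa\sum_iM_{ii}^2+\sum_{i\ne j}(M_{ii}M_{jj}+2M_{ij}^2)\le\kappa(\E Y^2)^2 .
\]
H\"older's inequality $\E Y^2\le(\E Y)^{2/3}(\E Y^4)^{1/3}$ then gives
\begin{equation}\label{eq:moments}
\E Y^2\le\kappa(\E Y)^2 .
\end{equation}

\begin{thm}\label{thm:upper}
Let \textbf{(A1)}--\textbf{(A3)} hold, and put $\Lambda=\lceil\sqrt N/\ln N\rceil$. For every $B>0$ there is a constant $B_1$, depending only on $B,h,c,\theta,b$ and $s$, such that
\[
\Tn(\G,B_1)\le\begin{cases}\Lambda\,\Tl(\G,B)&\text{if }\sigma=0,\\ 2\Lambda^2\,\Tl(\G,B)&\text{if }\sigma>0.\end{cases}
\]
\end{thm}
\begin{IEEEproof}
Let the linear algorithm attain $T=\Tl(\G,B)$ with step size $\alpha$, and put $z_i=c\alpha T\lambda_i$. We have $\alpha c\lambda_i\le1/2$, and $1-x\ge4^{-x}$ on $[0,1/2]$. Thus \eqref{eq:linear}--\eqref{eq:moments} give
\begin{equation}\label{eq:premise}
s^2\sum_{i\ge2}16^{-z_i}\le\kappa B^2,\qquad \nu\le2\kappa B^2 .
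\end{equation}
We claim that for all $z>0$,
\begin{equation}\label{eq:scalar}
\min\{1,(\Lambda z)^{-2}\}\le16\,(16^{-z}+1/N).
\end{equation}
This is clear for $z\le1$. For $z\ge\log_{16}N$ the left side is at most $(\ln16)^2/N<16/N$. Between these two values, the function $16^z(\Lambda z)^{-2}$ is log-convex and is at most $16$ at both ends. This proves \eqref{eq:scalar}.

Let $\X'$ be the noiseless NLC trajectory with a constant step size $\alpha'\le\alpha$. By \eqref{eq:spectral}, \eqref{eq:premise} and \eqref{eq:scalar},
\begin{equation}\label{eq:B0}
\E\|\X'(t)-\xbar\one\|\le B_0:=4C_h\sqrt{\kappa B^2+s^2}\qquad\text{whenever }\alpha't\ge\Lambda\alpha T .
\end{equation}
Taking $\alpha'=\alpha$ settles the case $\sigma=0$ for any $B_1\ge B_0$.

For $\sigma>0$, take $\alpha'=\alpha/\Lambda$ and $t_0=\Lambda^2T$, so that \eqref{eq:B0} holds for $t\ge t_0$. Let $\X$ be the noisy trajectory with this step size and the same initial state. Apply Lemma \ref{lem:energy} for $2t_0$ steps with $\tau=2\alpha't_0$. Since $\tau\ge\alpha T$, we have $\Rm_\tau\preceq\Rm_{\alpha T}$, and therefore
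\[
\frac{1}{4ct_0}\sum_{j<2t_0}\E\varphi(j)\le2e^2t_0\alpha'^2\sigma^2\tr(\D\Rm_\tau)\le2e^2\nu\le4e^2\kappa B^2 .
\]
Hence $\E\varphi(t)\le16e^2c\kappa B^2$ for some $t\in[t_0,2t_0)$.

The entries of $\X'$ lie in $\Iv$, and $h'\ge c_0$ within $2b$ of $\Iv$. Thus $\varphi\ge c_0\sum_i|\delta_i|\min\{|\delta_i|,2b\}$. If $\|\dl\|\ge2b$, each minimum is at least $2b|\delta_i|/\|\dl\|$, so $\varphi\ge2bc_0\|\dl\|$. In all cases $\|\dl\|\le2b+\varphi/(2bc_0)$. It follows that
\[
\Err(t)\le B_1:=B_0+2b+\frac{8e^2c\kappa B^2}{bc_0}.
\]
\end{IEEEproof}

\subsection{Networks on which the NLC Algorithm is Slow}
We join a small cluster to a larger and better connected one by a matching with order $\sqrt N$ edges. The sensing noise survives longer in the small cluster, so more of it is rectified there. The size of the matching balances two effects. A larger matching creates a larger bias but also removes it sooner.

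\begin{lem}\label{lem:core}
Let \textbf{(A2)}--\textbf{(A4)} hold. There is a constant $\Delta\ge7$ with the following property. For every $\beta>0$ there is $\eta>0$ such that, for all large $m$, some connected graph $\G^\circ$ on $m$ nodes has $d_{\max}\le\Delta$ and $\lambda_3\ge1$, and the noiseless NLC algorithm on $\G^\circ$ satisfies
\[
\E\|\X(t)-\theta\one\|_1\ge\beta\sqrt m
\]
whenever $\alpha(j)\le1/(2c\Delta)$ for $j<t$ and $\tau(t)\le\eta\sqrt m$.
\end{lem}
\begin{IEEEproof}
\emph{Construction.} Let $K_0=\min_{\Iv}|h''|>0$, and set
\[
\epsilon=\frac{s^2}{2b},\qquad \tau_0=\frac{\epsilon}{14bc},\qquad C_1=\frac{8e^2s^2}{c_0},\qquad C_2=\frac{K_0\epsilon^2\tau_0}{8}.
\]
Choose an integer $M\ge1$ and a number $\zeta\in(0,1/2]$ such that
\begin{equation}\label{eq:choice}
\frac{KC_1}{2M}+\frac{Kb}{2}\sqrt{\frac{\zeta C_1}{c}}\le\frac{C_2}{2}.
\end{equation}
Choose an even $d\ge6$ for which the right side of \eqref{eq:friedman} is at least $M$, and let $\Delta=d+1$. None of these constants depends on $\beta$.

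Split the $m$ nodes into $V_1$, of size $n=\lfloor m/(M+1)\rfloor$, and $V_2$. For large $m$ we have $Mn\le|V_2|\le2Mn$. Place a $6$-regular graph with $\lambda_2\ge1$ on $V_1$ and a $d$-regular graph with $\lambda_2\ge M$ on $V_2$. Join them by a matching of
\[
k=\lceil24\beta\sqrt m/C_2\rceil
\]
edges. Write $\La=\La_0+\La_1$, where $\La_1\preceq2\I$ is the Laplacian of the matching. Since $\La\succeq\La_0$, we have $\lambda_3\ge1$.

\emph{The slow mode.} Let $\uv_0\perp\one$ be the unit vector equal to a constant $p>0$ on $V_1$ and to a constant $-q$ on $V_2$. Then $0<q\le p/M$ and $np(p+q)=1$. It follows that $1/(2n)\le p^2\le1/n$ and
\[
k/n\le\uv_0\T\La\uv_0=\uv_0\T\La_1\uv_0=k(p+q)^2\le2k/n .
\]
In particular $\lambda:=\lambda_2\le2k/n=O(m^{-1/2})$.

Write a unit eigenvector for $\lambda$ as $\uv=a\uv_0+\vv$ with $a\ge0$ and $\vv\perp\uv_0$. The vector $\vv$ is orthogonal to the null space of $\La_0$, so $\|\vv\|^2\le\vv\T\La_0\vv=\uv\T\La_0\uv\le\lambda$. Thus $a\to1$ as $m\to\infty$. The triangle inequality for the seminorm defined by $\La_1$ gives $a\sqrt{k/n}\le\sqrt\lambda+\sqrt{2\lambda}$.

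Next, $\uv_0-a\uv$ is orthogonal to $\one$ and $\uv$ and has norm at most $1$. Applying the stochastic matrix $\exp(-\La\ln m)$ to $\uv_0$ and using $\lambda_3\ge1$ gives $am^{-\lambda}\|\uv\|_\infty\le p+1/m$. Since $m^{-\lambda}\to1$ and $(1+\sqrt2)^2<6$, for large $m$ we obtain
\begin{equation}\label{eq:mode}
\frac{k}{6n}\le\lambda\le\frac{2k}{n},\qquad \|\vv\|\le\sqrt\lambda,\qquad ap\ge\frac{1}{2\sqrt n},\qquad \|\uv\|_\infty\le\frac{2}{\sqrt n}.
\end{equation}
Put $\tau_*=\zeta/(c\lambda)=\Theta(\sqrt m)$, and choose $\eta>0$ so that $\eta\sqrt m\le\tau_*$ for all large $m$. From now on assume $\tau(t)\le\tau_*$, and let $\y(j)=\X(j)-\theta\one$. By Lemma \ref{lem:basic}, $|y_i(j)|\le b$ for $j\le t$.

\emph{The total variance is small.} Apply Lemma \ref{lem:energy} with $\X'=\theta\one$ and $\tau=\tau_*$. Here $\E V(0)=s^2\tr\Rm_{\tau_*}$. Comparing $\La$ with $\La_0$ gives
\[
c\tau_*\tr\Rm_{\tau_*}\le2c\tau_*+n+|V_2|/M\le4n
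\]
for large $m$. Since $\varphi\ge c_0\|\y\|^2$,
\begin{equation}\label{eq:total}
\sum_{j<t}\alpha(j)\E\|\y(j)\|^2\le C_1n .
\end{equation}

\emph{The small cluster holds a fixed share of it.} We have $\E|y_i(0)|\ge s^2/b=2\epsilon$. A node $i\in V_1$ has at most $7$ neighbours, so $|y_i(j)-y_i(0)|\le14bc\,\tau(j)$. Hence $\E|y_i(j)|\ge\epsilon$ for $i\in V_1$ as long as $\tau(j)\le\tau_0$. If $\tau(t)\le\tau_0$, then $\E\|\y(t)\|_1\ge\epsilon n\ge\beta\sqrt m$ for large $m$, and we are done. Otherwise the step sizes $\alpha(j)$ with $j<t$ and $\tau(j)\le\tau_0$ sum to more than $\tau_0$, so
\begin{equation}\label{eq:share}
\sum_{j<t}\alpha(j)\sum_{i\in V_1}\E y_i^2(j)\ge\epsilon^2\tau_0n .
\end{equation}

\emph{Rectification.} Let $r(y)=h(\theta+y)-h(\theta)-h'(\theta)y$. By \textbf{(A4)}, $r$ does not change sign on $[-b,b]$, and $K_0y^2/2\le|r(y)|\le Ky^2/2$ there. Projecting \eqref{eq:nlc} on $\uv$ gives
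\[
\uv\T\y(j+1)=\big(1-\alpha(j)\lambda h'(\theta)\big)\uv\T\y(j)-\alpha(j)\lambda\,\uv\T\mathbf{r}(\y(j)).
\]
Since $\E\y(0)=\mathbf{0}$, it follows that
\begin{equation}\label{eq:bias}
\E[\uv\T\y(t)]=-\lambda\sum_{j<t}\alpha(j)\pi_j\,\E\big[\uv\T\mathbf{r}(\y(j))\big],
\end{equation}
where $\pi_j=\prod_{j<l<t}(1-\alpha(l)\lambda h'(\theta))$ lies in $[1-\zeta,1]\subset[1/2,1]$.

Split the sum in \eqref{eq:bias} into three parts according to
\[
\uv\T\mathbf{r}(\y)=ap\sum_{i\in V_1}r(y_i)-aq\sum_{i\in V_2}r(y_i)+\vv\T\mathbf{r}(\y).
\]
All terms of the first part have the same sign. By \eqref{eq:mode} and \eqref{eq:share}, its magnitude is at least
\[
\frac{1}{2\sqrt n}\cdot\frac12\cdot\frac{K_0}{2}\,\epsilon^2\tau_0n=C_2\sqrt n .
\]
By \eqref{eq:total} and $aq\le1/(M\sqrt n)$, the second part has magnitude at most $KC_1\sqrt n/(2M)$. For the third part we use $\|\mathbf{r}(\y)\|\le Kb\|\y\|/2$, the Cauchy--Schwarz inequality and \eqref{eq:total}. Its magnitude is at most
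\[
\sqrt\lambda\,\frac{Kb}{2}\sqrt{\tau_*C_1n}=\frac{Kb}{2}\sqrt{\frac{\zeta C_1}{c}}\,\sqrt n .
\]
Now \eqref{eq:choice} gives $|\E[\uv\T\y(t)]|\ge\lambda C_2\sqrt n/2$. By \eqref{eq:mode},
\[
\E\|\y(t)\|_1\ge\frac{|\E[\uv\T\y(t)]|}{\|\uv\|_\infty}\ge\frac{\lambda C_2n}{4}\ge\frac{C_2k}{24}\ge\beta\sqrt m .
\]
\end{IEEEproof}

To lift the restriction on the step sizes, we attach a complete graph to $\G^\circ$ by one edge. Because $h$ is bounded, this edge has little effect on $\G^\circ$, even if the iteration on the complete graph is unstable. Without channel noise the attachment raises $\lambda_N$. With channel noise it feeds noise into the network average, which forces the steps to be small.

\begin{thm}\label{thm:lower}
Let \textbf{(A2)}--\textbf{(A4)} hold, and fix $\sigma\ge0$, $B>0$ and $A\ge1$. There are constants $C,\gamma>0$ such that, for all large $N$, some connected graph $\G$ on $N$ nodes has the following properties.
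\begin{enumerate}
\item[(a)] If $\sigma=0$, then $d_{\max}\le C$ and $\Tl(\G,2s)\le C\ln N$. For every step size sequence bounded by $A/(c\lambda_N)$, the NLC algorithm has $\Err(t)>B$ for all $t\le\gamma\sqrt N$.
\item[(b)] If $\sigma>0$, then $\Tl(\G,2s)\le CN\ln^2N$. For every positive step size sequence, the NLC algorithm has $\Err(t)>B$ for all $t\le\gamma N^2$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Take $\Delta$ from Lemma \ref{lem:core} and set $\beta=(15\Delta+1)B+s+2$. Decrease the resulting $\eta$ so that $\eta\le1$ and $\eta H\le1$, where $H=\sup h-\inf h$. Let $\ell=\lceil2A\Delta\rceil$ in case (a) and $\ell=\lfloor N/2\rfloor$ in case (b). Form $\G$ by joining the graph $\G^\circ$ on $m=N-\ell$ nodes to a complete graph on $\ell$ nodes by one edge, which we call the bridge. Throughout, $N$ is large, so $m\ge N/2$.

\emph{The linear algorithm.} Deleting the bridge shows that $\lambda_4\ge1$ and $\lambda_N\ge\ell$. The first term of \eqref{eq:linear} is therefore at most $s^2(2+Ne^{-2c\alpha T})$, which is at most $3s^2$ when $2c\alpha T\ge\ln N$. In case (a) the degrees are bounded, and we take $\alpha=1/(2c\lambda_N)$ and $T=\lceil\lambda_N\ln N\rceil$.

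In case (b) we take
\[
T=\left\lceil\frac{2\sigma^2(\Delta+1)N\ln^2N}{c^2s^2}\right\rceil,\qquad \alpha=\frac{\ln N}{cT}\le\frac{1}{2cN}\le\frac{1}{2c\lambda_N}.
\]
Deleting the bridge increases $\Rm_{\alpha T}$ and makes it block diagonal. The block of $\G^\circ$ has trace at most $m$, and the other block has trace $1+(\ell-1)/(1+\ell\ln N)\le2$. Thus $\tr(\D\Rm_{\alpha T})\le(\Delta+1)m+2\ell\le(\Delta+1)N$, and $2\nu\le s^2$. In both cases \eqref{eq:linear} is at most $4s^2$, which proves the bounds on $\Tl$.

\emph{The step sizes of the NLC algorithm.} Suppose that $\Err(t)\le B$, and let $S=\sum_{j<t}\alpha^2(j)$. In case (b), the variable $\one\T(\X(t)-\xbar\one)/\sqrt N$ is Gaussian with zero mean and variance $\sigma^2S\tr(\D)/N\ge\sigma^2SN/5$. Its mean absolute value is at most $B$, so
\begin{equation}\label{eq:budget}
\sigma^2NS\le\tfrac{5\pi}{2}B^2\le8B^2 .
\end{equation}
In particular $\alpha(j)\le1/(2c\Delta)$ for $j<t$. In case (a) the same bound on $\alpha(j)$ follows from $\lambda_N\ge2A\Delta$, and \eqref{eq:budget} is trivial.

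\emph{Reduction to Lemma \ref{lem:core}.} We claim that
\begin{equation}\label{eq:taulower}
\tau(t)>\eta\sqrt m .
\end{equation}
Suppose not. We compare three trajectories on the nodes of $\G^\circ$, all with the same initial state. Let $\X^{(2)}$ be the restriction of $\X$ to these nodes. Let $\X^{(1)}$ follow \eqref{eq:nlc} on $\G^\circ$, driven by the corresponding entries of $\n(j)$. Let $\X^{(0)}$ follow \eqref{eq:nlc} on $\G^\circ$ without noise.

First, $\E\|\X(t)-\theta\one\|\le B+s$, so
\[
\E\|\X^{(2)}(t)-\theta\one\|_1\le(B+s)\sqrt m .
\]
Second, the recursions for $\X^{(2)}$ and $\X^{(1)}$ differ only by the bridge term, which changes one entry by at most $\alpha(j)H$ at step $j$. The $l_1$ bound of Lemma \ref{lem:basic} on $\G^\circ$ gives
\[
\|\X^{(2)}(t)-\X^{(1)}(t)\|_1\le H\tau(t)\le\sqrt m .
\]
Third, apply Lemma \ref{lem:energy} on $\G^\circ$ with $\tau=\sqrt m$. The noise covariance is at most $(\Delta+1)\sigma^2\I$. Also $\tr\Rm_\tau\le2+\sqrt m/c$ and $\I\preceq(1+2c\Delta\sqrt m)\Rm_\tau$. By \eqref{eq:budget} and $\Delta\ge7$,
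\begin{align*}
\E\|\X^{(1)}(t)-\X^{(0)}(t)\|^2&\le e^2(\Delta+1)\sigma^2S\,(1+2c\Delta\sqrt m)(2+\sqrt m/c)\\
&\le3e^2\Delta(\Delta+1)\sigma^2NS\le(15\Delta B)^2 .
\end{align*}
The expected $l_1$ distance is therefore at most $15\Delta B\sqrt m$. Adding the three bounds gives $\E\|\X^{(0)}(t)-\theta\one\|_1\le(\beta-1)\sqrt m$, which contradicts Lemma \ref{lem:core}. This proves \eqref{eq:taulower}.

In case (a) we conclude that $t\ge2c\Delta\,\tau(t)>2c\Delta\eta\sqrt{N/2}$. In case (b), the Cauchy--Schwarz inequality and \eqref{eq:budget} give
\[
t\ge\frac{\tau^2(t)}{S}>\frac{\eta^2\sigma^2N^2}{16B^2}.
\]
\end{IEEEproof}

\subsection{The Worst-Case Loss}
The two bounds match, which gives our main result.

\begin{thm}\label{thm:price}
Let \textbf{(A2)}--\textbf{(A4)} hold. Fix $\sigma\ge0$, $B\ge2s$ and $B'\ge B_1$, where $B_1$ is the constant of Theorem \ref{thm:upper} for $B$. As $N\to\infty$, the maximum over connected graphs on $N$ nodes satisfies
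\[
\max_{\G}\frac{\Tn(\G,B')}{\Tl(\G,B)}=\begin{cases}\Theta\big(\sqrt N/\ln N\big)&\text{if }\sigma=0,\\[2pt] \Theta\big(N/\ln^2N\big)&\text{if }\sigma>0.\end{cases}
\]
\end{thm}
\begin{IEEEproof}
Both times are non-increasing in the error level. The upper bounds follow from Theorem \ref{thm:upper}. The lower bounds follow from Theorem \ref{thm:lower} with error level $B'$ and $A=1$.
\end{IEEEproof}

The same orders hold if $\Tn$ is minimized over all the step size sequences allowed in Theorem \ref{thm:lower}. For $\sigma>0$ these include every sequence admitted in \cite{DTBS13}. For $\sigma=0$, the choice $A=2$ covers the range $\alpha<2/(c\lambda_N)$ suggested there. The choice $A=2c/c_0$ also covers step sizes tuned to the slope of $h$ at $\theta$.

\section{Examples}\label{sec:examples}
We give three consequences for noiseless links, under \textbf{(A2)}--\textbf{(A4)}.

\subsection{A Steeper Transmit Function Can Be Much Slower}
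The asymptotic covariance favours $h$ over $\tilde h$ whenever $h'>\tilde h'$ everywhere \cite{DTBS13}. Choose a smooth $\tilde h$ with $0<\tilde h'<h'$ that is affine on $\Iv$. It is bounded because $h$ is. With $\alpha=1/(2c\lambda_N)$ the states stay in $\Iv$, so the algorithm that uses $\tilde h$ is linear. On the graph of Theorem \ref{thm:lower}(a) it reaches error $2s$ in $O(\ln N)$ iterations, while the steeper function $h$ needs $\Omega(\sqrt N)$.

\subsection{Harmonic Step Sizes}
On the same graph, let $\alpha(t)=1/(2c\lambda_N(t+1))$, so that $\tau(t)=\Theta(\ln t)$. The mean square error of the linear algorithm is at most $s^2(2+Ne^{-2c\tau(t)})$, so it reaches error $2s$ after $N^{O(1)}$ iterations. By \eqref{eq:taulower}, the NLC algorithm needs $\exp(\Omega(\sqrt N))$ iterations.

\subsection{Lattices of Dimension at Most Three}
Theorem \ref{thm:cesaro} also identifies networks on which curvature is harmless. On the periodic lattice of side $l$ and dimension $d\le3$, the eigenvalues are $\Theta(\|\mathbf{k}\|^2/l^2)$, indexed by integer vectors $\mathbf{k}\in(-l/2,l/2]^d$. The series $\sum_{\mathbf{k}\ne\mathbf{0}}\|\mathbf{k}\|^{-4}$ converges, so \eqref{eq:spectral} with $\alpha=1/(2c\lambda_N)$ gives $\Err(t)=O(l^2/t)$. Hence $\Tn(\G,B)=O(l^2)$ for every fixed $B>0$.

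In the other direction, \eqref{eq:premise} allows at most $16\kappa B^2/s^2$ indices $i\ge2$ with $z_i\le1$. Any fixed number of the smallest eigenvalues are $O(l^{-2})$, so $\Tl(\G,B)=\Omega(l^2)$. On these lattices the loss is at most a constant factor, even at equal error levels.

\section{Conclusions}\label{sec:concl}
The time that consensus with bounded transmissions needs to reach the accuracy of the sample mean has been compared with that of linear consensus with a constant step size. For bounded i.i.d.\ measurements, a smooth transmit function curved on their range, and constant-factor slack in the error, the worst-case loss is $\Theta(\sqrt N/\ln N)$ without channel noise and $\Theta(N/\ln^2N)$ with Gaussian channel noise. The constant-factor comparison of \cite{DTBS13} therefore has no analogue that is uniform over networks. Without channel noise, what does hold on every graph is a constant-factor comparison with the time-averaged linear algorithm.

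The noisy example contains a dense subgraph, and we have not determined the worst-case loss with channel noise among bounded-degree graphs. Unbounded sensing noise and step sizes that depend on the states are also not covered.

\end{document}
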